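\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\CN}{\mathcal{CN}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Constant-Gap Secrecy Capacity of Jointly Full-Rank MIMO Markov Wiretap Channels with Unit-Delay State Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mobile transmitter learns its channel late, and an eavesdropper's channel is seldom a degraded version of the receiver's. We study the multi-antenna Gaussian wiretap channel whose two matrices are driven by a mixing Markov chain. Both receivers know the state, and the transmitter learns it after a delay. Assume that the delay is one slot or the states are independent, and that the stacked channel matrix has full column rank and satisfies mild moment conditions. We show that a single-letter log-determinant formula then gives the capacity-equivocation region to within a gap that does not depend on the power. No degradedness or statistical symmetry is assumed. The code treats the eavesdropper as a relay, and the converse rests on a Gaussian extremal inequality with two nested auxiliary variables. Under these assumptions we obtain the exact secure degrees of freedom of every finite-state channel. For two transmit antennas and single-antenna receivers we give closed forms for finite-state and Gauss--Markov fading. A three-antenna example shows that the rank condition cannot be dropped.
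\end{abstract}

\section{Introduction}

\subsection*{A. Markov fading with delayed feedback}

Time-varying fading is commonly described by a Markov chain of channel states \cite{wang}. Viswanathan \cite{vis} found the capacity when the receiver reports the state with a delay. There, feedback serves only to predict the channel, and only the latest report matters.

With two receivers, feedback has a second use. Maddah-Ali and Tse \cite{MAT} showed that reports with no predictive value still help, because they tell the transmitter what each receiver has overheard; see also \cite{SW}. For multi-antenna broadcasting without secrecy, the two uses were combined at the level of degrees of freedom in \cite{YKGY,GJ}. A constant-gap result for independent Rayleigh fading appears in \cite{VMA}.

\subsection*{B. The wiretap channel with delayed feedback}

The secrecy capacity of a fixed channel was found by Wyner \cite{Wy} and by Csisz\'ar and K\"orner \cite{CK}, and was evaluated for multi-antenna Gaussian channels in \cite{KW,OH}. Ahlswede and Cai \cite{AC} used output feedback to generate a secret key. Bassi et al.\ \cite{BPS} extended this idea to generalized feedback.

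Dai, Ma and Luo \cite{DML} added an eavesdropper to Viswanathan's model. They gave inner and outer bounds on the capacity-equivocation region and showed that the bounds meet for degraded channels. With several transmit antennas, degradedness is exceptional, and their bounds can differ by a multiple of $\log P$ at power $P$ (Section~\ref{sub31}).

The sharp results that we know for non-degraded channels with delayed state feedback concern special state laws. Czap et al.\ \cite{CPFD} found the secrecy capacity for independent packet erasures. Yang et al.\ \cite{YKPS} found the secure degrees of freedom when the fading is unpredictable and symmetric across receive antennas. Lashgari and Avestimehr \cite{LA} treated the case in which the eavesdropper's channel is never reported. Mukherjee et al.\ \cite{MTU} treated two transmit antennas with channel knowledge that alternates among perfect, delayed and absent. These fading converses use a statistical symmetry between antennas, which a general Markov chain conditioned on its past does not have.

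\subsection*{C. Contributions of This Paper and Organization}

We consider the multi-antenna Gaussian form of the state feedback model of \cite{DML}, without degradedness. Call the channel \emph{jointly full-rank} if the receiver and the eavesdropper together observe every transmit direction. For generic matrices, this means that together they have at least as many antennas as the transmitter. Our results are as follows.

\begin{itemize}
\item For every delay and antenna configuration, a region defined by three nested covariance matrices is achievable to within $9n_1+2n_2$ bits, where $n_1$ and $n_2$ are the numbers of receive antennas.

\item For jointly full-rank channels with an integrable log-determinant, and with unit delay or independent states, the same region is an outer bound to within a constant. The constant does not depend on the power, and it can be bounded using the stationary law alone.

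\item For finite-state channels in this class, the secure degrees of freedom equal the value of a finite linear program. For two transmit antennas and single-antenna receivers we solve the program. For this antenna configuration we also find the unit-delay secrecy capacity of Gauss--Markov fading to within an absolute constant.

\item Without the rank condition, the formula can be wrong by a multiple of $\log P$.
\end{itemize}

For chains with memory and delays larger than one, we obtain inner and outer bounds only. Output feedback is not considered.

Section~\ref{secII} gives the model and the main results. Section~\ref{secIII} treats three special cases, and Section~\ref{secIV} concludes.

\section{Basic Notations, Definitions and the Main Results}\label{secII}

\emph{Basic notations:} Logarithms have base 2, and $[t]^+=\max\{t,0\}$. The conjugate transpose of $L$ is $L^*$, and $\preceq$ is the positive semidefinite order. We write
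\[
\psi(L,K)=\log\det(I+LKL^*).
\]

\emph{Definitions of the model:}
\begin{itemize}
\item The states $\{S_i\}$ form a stationary Markov chain on a standard Borel space, with stationary law $\pi$. We assume that the total variation distance $\beta(k)$ between the law of $(S_0,S_k)$ and $\pi\times\pi$ tends to zero. Irreducible aperiodic finite chains and stable Gauss--Markov processes have this property. For a delay $d\geq1$, the pair $(\tilde S,S)$ has the law of $(S_{i-d},S_i)$.

\item The input is $X_i\in\C^m$. The receiver and the eavesdropper observe the states and, respectively,
\begin{equation}
Y_i=\bH(S_i)X_i+N_{1,i}\in\C^{n_1},\qquad Z_i=\bG(S_i)X_i+N_{2,i}\in\C^{n_2}.
\end{equation}
The noises are independent $\CN(0,I)$ vectors. Let $\bF$ be the matrix obtained by stacking $\bH$ and $\bG$, and let $J=\bF^*\bF$. These matrices are evaluated at $S$ unless stated otherwise. We assume $\E\|\bF\|^2<\infty$.

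\item The message $W$ is uniform on a finite set $\mathcal W$ and independent of the states. The input $X_i$ is a function of $W$, of $S_1,\dots,S_{i-d}$, and of the transmitter's private randomness. The power constraint is $\frac1N\sum_{i=1}^N\E\|X_i\|^2\leq P$. The decoder uses $(Y^N,S^N)$ and has average error probability $P_e$.

\item A nonnegative pair $(R,R_e)$ is achievable if, for every $\epsilon>0$, there are arbitrarily long codes with
\begin{equation}
\Big|\frac{\log|\mathcal W|}{N}-R\Big|\leq\epsilon,\qquad \frac1NH(W|Z^N,S^N)\geq R_e-\epsilon,\qquad P_e\leq\epsilon.
\end{equation}
These pairs form the capacity-equivocation region $\mathcal R_d$. The secrecy capacity $C_d$ is the largest $R$ with $(R,R)\in\mathcal R_d$.

\item A \emph{policy} consists of a time-sharing variable $Q$, uniform on a finite set and independent of the states, and bounded measurable $m\times m$ matrix functions $K_j=K_j(Q,\tilde S)$ with
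\[
0\preceq K_2\preceq K_1\preceq K_0,\qquad \E\tr K_0\leq P.
\]
To a policy we attach the numbers
\begin{equation}\label{acl}
\begin{aligned}
a&=\E[\psi(\bH,K_0)-\psi(\bH,K_2)],\\
c&=\E[\psi(\bF,K_1)-\psi(\bF,K_2)],\\
\ell&=\E[\psi(\bG,K_1)-\psi(\bF,K_2)].
\end{aligned}
\end{equation}
Let $\mathcal G_d$ be the closure of the union, over all policies, of the sets
\[
\{(R,R_e):\ 0\leq R_e\leq R\leq\min\{a,c\},\ \ R_e\leq[\min\{a,c\}-\ell]^+\}.
\]
Its largest secret rate is
\begin{equation}\label{CG}
C_d^{G}=\sup_{\text{policies}}\big(\min\{a,c\}-[\ell]^+\big).
\end{equation}

\item The channel is jointly full-rank if $J$ is almost surely invertible. In that case we put
\begin{equation}
\Gamma=\inf_A\ \E\big[\log\det(I+A^{-1}J)+\log\det(I+J^{-1}A)\big],
\end{equation}
where $A$ ranges over measurable positive definite functions of the previous state. The choice $A=I$ gives
\begin{equation}\label{gam}
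\Gamma\leq\E[2\log\det(I+J)-\log\det J].
\end{equation}
Thus $\Gamma$ is finite whenever $\log\det J$ is integrable.
\end{itemize}

\emph{\textbf{Main results on $\mathcal R_d$:}}

\begin{theorem}\label{T1}
Let $\gamma=9n_1+2n_2$. For every $d\geq1$,
\[
(R,R_e)\in\mathcal G_d\quad\Longrightarrow\quad([R-\gamma]^+,[R_e-\gamma]^+)\in\mathcal R_d.
\]
\end{theorem}

\begin{IEEEproof}
The code has three ingredients.
\begin{itemize}
\item The input is a sum of three layers. Artificial noise \cite{GN} has covariance $K_2$, new data has covariance $K_1-K_2$, and a forwarding layer has covariance $K_0-K_1$.
\item Once the state is reported, the transmitter simulates the eavesdropper's observation. It runs a compress-and-forward relay on this observation and sends the relay's signal in the forwarding layer. This layer reveals at most a bounded number of extra bits per slot to the eavesdropper. The two cut-set values of the relay channel are $a$ and $c$.
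\item The part of the artificial noise seen only by the receiver supplies a key, as in \cite{AC}. The leakage minus the key rate is $\ell$.
\end{itemize}
Appendix~\ref{appA} gives the full proof.
\end{IEEEproof}

\begin{theorem}\label{T2}
If the channel is jointly full-rank and $\Gamma<\infty$, then for every $d\geq1$,
\[
(R,R_e)\in\mathcal R_d\quad\Longrightarrow\quad([R-3\Gamma]^+,[R_e-3\Gamma]^+)\in\mathcal G_1.
\]
\end{theorem}

\begin{IEEEproof}
There are three steps.
\begin{itemize}
\item Every code obeys two cut-set inequalities and a balance between leakage and key. These involve two nested auxiliary variables.
\item The joint observation $(Y,Z)$ is replaced by an observation through $A^{1/2}$, which is known in advance. The cost is bounded in terms of $\Gamma$.
\item After this replacement, every conditional information term with an unknown matrix has a negative sign. An extremal inequality then shows that Gaussian auxiliaries are optimal.
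\end{itemize}
The extremal inequality is proved in Appendix~\ref{appB}, and the theorem in Appendix~\ref{appC}.
\end{IEEEproof}

\begin{remark}
We add three comments on Theorems~\ref{T1} and~\ref{T2}.
\begin{itemize}
\item If $d=1$ or the states are independent, then $\mathcal G_d=\mathcal G_1$. Under the hypothesis of Theorem~\ref{T2}, the whole region is then known to within $\gamma+3\Gamma$ bits, and
\begin{equation}\label{gap}
C_1^G-\gamma\leq C_d\leq C_1^G+3\Gamma.
\end{equation}
\item The right side of \eqref{gam} involves neither $P$ nor the transition law. The gap therefore stays bounded when the power and the coherence time grow together at any relative speed.
\item The gap is large in absolute terms, so \eqref{gap} is informative when the secrecy capacity is large. We have not optimized the constants.
\end{itemize}
\end{remark}

\emph{\textbf{Main result on the secure degrees of freedom:}}

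We will repeatedly use the identity
\begin{equation}\label{dual}
\min\{a,c\}-[\ell]^+=\min_{x,y\in[0,1]}\{xa+(1-x)c-y\ell\}.
\end{equation}
For a state $\tilde s$ and subspaces $\cV_2\subseteq\cV_1\subseteq\C^m$, define
\begin{equation}\label{Lam}
\Lambda_{x,y}(\tilde s,\cV_1,\cV_2)=\E\Big[x(\rank\bH-\dim\bH\cV_2)+(1-x)(\dim\cV_1-\dim\cV_2)-y(\dim\bG\cV_1-\dim\cV_2)\,\Big|\,\tilde S=\tilde s\Big].
\end{equation}

\begin{theorem}\label{T3}
Let the state space be finite and the channel jointly full-rank. If $d=1$ or the states are independent, then
\begin{equation}\label{sdof}
D:=\lim_{P\to\infty}\frac{C_d}{\log P}=\min_{x,y\in[0,1]}\ \sum_{\tilde s}\pi(\tilde s)\max_{\cV_2\subseteq\cV_1}\Lambda_{x,y}(\tilde s,\cV_1,\cV_2).
\end{equation}
\end{theorem}

\begin{IEEEproof}
By \eqref{gap}, it suffices to evaluate $C_1^G$ for large $P$. Multiples of orthogonal projections give the lower bound. For the upper bound, nested covariance matrices are sliced into nested subspaces, one pair for each power level. Appendix~\ref{appD} gives the full proof.
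\end{IEEEproof}

The dimensions in \eqref{Lam} take finitely many values, so \eqref{sdof} is a finite linear program.

\section{Secrecy Capacities for Three Special Cases}\label{secIII}

Throughout this section, $n_1=n_2=1$.

\subsection{Two Transmit Antennas with Finite-State Fading}\label{sub31}

Let $m=2$. Let $p_1(\tilde s)$ be the maximum of $\Pr\{\bH\cV=0\,|\,\tilde S=\tilde s\}$ over lines $\cV\subset\C^2$, and define $p_2(\tilde s)$ in the same way with $\bG$. Then $p=\max\{p_1,p_2\}$ is the best probability of guessing the channel direction of one user, where the transmitter chooses which user.

\begin{theorem}\label{T4}
Let $m=2$ and $n_1=n_2=1$. Under the assumptions of Theorem~\ref{T3},
\begin{equation}
D=\min_{2/3\leq v\leq1}\ \E\max\{v,\ 1-v(1-p(\tilde S))\}.
\end{equation}
If $p$ is constant, then $D=\max\{2/3,\ 1/(2-p)\}$.
\end{theorem}

\begin{IEEEproof}
The largest value of \eqref{Lam} for each pair of dimensions is
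\[
\begin{array}{c|cccccc}
(\dim\cV_2,\dim\cV_1)&(0,0)&(0,1)&(0,2)&(1,1)&(1,2)&(2,2)\\ \hline
\max\Lambda_{x,y}&x&1-y(1-p_2)&2-x-y&\leq\max\{x,y\}&1-x(1-p_1)&y
\end{array}
\]
For the entry $(1,1)$, the value is $x\Pr\{\bH\cV_1=0\,|\,\tilde s\}+y\Pr\{\bG\cV_1=0\,|\,\tilde s\}$, and the two events are disjoint because $\bF$ is invertible.

Raising both $x$ and $y$ to $v=\max\{x,y\}$ does not increase the maximum of the table. That maximum then equals $\max\{v,\,2-2v,\,1-v(1-p)\}$. It is nonincreasing for $v\leq2/3$, and the term $2-2v$ is redundant for $v\geq2/3$. This proves the first formula. The second follows by equating $v$ and $1-v(1-p)$.
\end{IEEEproof}

\emph{\textbf{Numerical results for a two-state chain}}

Take the symmetric two-state chain used in \cite{DML}, which keeps its state with probability $(1+u)/2$, where $0\leq u<1$. Let $d=1$. In one state the receiver hears the first antenna and the eavesdropper hears the second. In the other state they are exchanged. Theorem~\ref{T4} gives
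\[
D=\frac{2}{3-u}.
\]
The secret rate in the inner bound of \cite{DML} is $I(V;Y|U,S,\tilde S)-I(V;Z|U,S,\tilde S)$, with $(U,V,X)$ independent of $S$ given $\tilde S$. Here this is $u$ times a difference of two single-antenna informations, so it gives at most $u$ degrees of freedom. The outer bound of \cite{DML} lets $X$ depend on $S$ and allows one degree of freedom. For $u=0.02$, $0.5$ and $0.9$, the true values are about $0.671$, $0.800$ and $0.952$.

\subsection{Two Transmit Antennas with Gauss--Markov Fading}

Let $m=2$, and let the state consist of the two rows
\[
\bH_i=\rho_1\bH_{i-1}+\sqrt{1-\rho_1^2}\,\Xi_{1,i},\qquad \bG_i=\rho_2\bG_{i-1}+\sqrt{1-\rho_2^2}\,\Xi_{2,i},
\]
where $0\leq\rho_1,\rho_2<1$ and the rows $\Xi_{k,i}$ are independent $\CN(0,I)$.

\begin{theorem}\label{T5}
For this channel and $P\geq2$, put
\[
C^\star=\min\Big\{\log P,\ \ \frac23\log P+\frac13\log\frac1{(1-\rho_1^2)(1-\rho_2^2)}\Big\}.
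\]
There is an absolute constant $\kappa$ such that, for all $P\geq2$, $\rho_1$, $\rho_2$ and $d$,
\[
C^\star-\tfrac23\log d-\kappa\leq C_d\leq C^\star+\kappa.
\]
\end{theorem}

\begin{IEEEproof}
In this proof, $O(1)$ is bounded by an absolute constant. By \eqref{gam}, $\Gamma=O(1)$.

\emph{(Converse part:)} By Theorem~\ref{T2}, it suffices to bound $C_1^G$. Put $\sigma_k^2=1-\rho_k^2$, and let $K(Q,\tilde S)$ have eigenvalues $\lambda_1\geq\lambda_2$. Given $(Q,\tilde S)$, the component of $\bG$ along the first eigenvector is Gaussian with variance $\sigma_2^2$. Also $\bG K\bG^*\geq\lambda_2\|\bG\|^2$. Using $1+\lambda t\geq(1+\lambda)\min\{1,t\}$ and the bounded density of a standard Gaussian, we get
\[
\E\psi(\bG,K)\geq\E\log(1+\sigma_2^2\lambda_1)-O(1),\qquad \E\psi(\bG,K)\geq\E\log(1+\lambda_2)-O(1).
\]
On the other hand, $\psi(\bF,K)\leq\log(1+\lambda_1)+\log(1+\lambda_2)+2\log(1+\|\bF\|^2)$. Hence
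\[
\E[\psi(\bF,K)-2\psi(\bG,K)]\leq\log\sigma_2^{-2}+O(1).
\]
The same holds with $\bH$ and $\sigma_1$. The choice $x=y=2/3$ in \eqref{dual} bounds the secret rate of any policy by
\[
\tfrac23\E\psi(\bH,K_0)+\tfrac13\E[\psi(\bF,K_1)-2\psi(\bG,K_1)]+\tfrac13\E[\psi(\bF,K_2)-2\psi(\bH,K_2)].
\]
The secret rate is also at most $a\leq\E\psi(\bH,K_0)\leq\log P+O(1)$. Therefore $C_1^G\leq C^\star+O(1)$.

\emph{(Direct part:)} Now put $\sigma_k^2=1-\rho_k^{2d}$ and $\alpha=\min\{1,\ \log(\sigma_1^{-2}\sigma_2^{-2})/\log P\}$. Choose $\alpha_1,\alpha_2\geq0$ with $\alpha_1+\alpha_2=\alpha$ and $P^{\alpha_k}\sigma_k^2\leq1$. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto the kernels of $\bH(\tilde S)$ and $\bG(\tilde S)$. Set $t_2=(1-\alpha)/3$, $t_1=2t_2+\alpha_1$, and
\[
K_2=\tfrac18P^{t_2}(I+P^{\alpha_1}\Pi_1),\qquad K_1=\tfrac14P^{t_1}(I+P^{\alpha_2}\Pi_2),\qquad K_0=\tfrac12PI.
\]
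These matrices are nested because $t_2+\alpha_1\leq t_1$ and $t_1+\alpha_2\leq1$.

We have $\E\bH\Pi_1\bH^*=\sigma_1^2$ and $\E\bG\Pi_2\bG^*=\sigma_2^2$. Jensen's inequality gives
\[
\E\psi(\bH,K_2)\leq t_2\log P+O(1),\qquad \E\psi(\bG,K_1)\leq t_1\log P+O(1).
\]
Also $\E\psi(\bH,K_0)=\log P+O(1)$, and $\E\psi(\bF,K_j)=\log\det K_j+O(1)$ because $K_j\succeq I/8$. Substitution into \eqref{acl} yields
\[
\min\{a,c\}\geq\frac{2+\alpha}3\log P-O(1),\qquad \ell\leq O(1).
\]
Theorem~\ref{T1} and the inequality $1-\rho_k^{2d}\leq d(1-\rho_k^2)$ complete the proof.
\end{IEEEproof}

For a fixed delay, secrecy therefore costs only a bounded number of bits as long as the \emph{product} of the two prediction error variances is at most $1/P$.

\subsection{A Three-Antenna Channel That Is Not Jointly Full-Rank}

Let $m=3$, and let $B$ be a real $3\times3$ matrix. The states are independent and uniform on $\{1,2,3\}^2$. In state $(j,k)$, the row $\bH$ is the $j$th row of $B$, and $\bG$ is the $k$th row of the identity matrix.

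\begin{theorem}\label{T6}
For Lebesgue-almost every $B$ and every $d$, this channel satisfies
\[
\lim_{P\to\infty}\frac{C_d}{\log P}=\frac67,\qquad\text{whereas}\qquad\limsup_{P\to\infty}\frac{C_d^G}{\log P}\leq\frac{26}{31}<\frac67.
\]
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{appE}. The code uses real interference alignment \cite{MGMK}. The closest earlier work is that of Khisti \cite{Kh}, who applied this method to compound wiretap channels and proved an upper bound of the same form for them.
\end{IEEEproof}

\section{Conclusions}\label{secIV}

We determined the capacity-equivocation region of jointly full-rank multi-antenna Markov wiretap channels to within a constant, when $\Gamma$ is finite and either the delay is one or the states are independent. The region is described by the two cuts of a relay channel and one key balance. Prediction enters through the dependence of three covariance matrices on the latest report. Older reports enter through the simulated relay and the key.

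Three problems remain open here. We have no matching converse for general chains with memory when $d\geq2$. Without the rank condition, Theorem~\ref{T6} shows that Gaussian auxiliaries do not suffice, and we have no general formula. Finally, as in \cite{DML}, the reported state determines the eavesdropper's matrix, and our relay simulation needs this.

\appendices
\renewcommand{\theequation}{\Alph{section}\arabic{equation}}

\section{Proof of Theorem \ref{T1}}\label{appA}

\subsection*{A. Two coding theorems and a memoryless model}

\begin{fact}[compress-and-forward, {\cite{CEG}, \cite[Thm.~16.4]{EGK}}]\label{F1}
Consider a memoryless relay channel with source input $X_s$, relay input $X_r$, relay output $Y_r$ and destination output $Y_o$. For independent $X_s,X_r$ and any test channel from $Y_r$ to $\Omega$, every positive rate below
\[
\min\{I(X_s,X_r;Y_o)-I(Y_r;\Omega|X_s,X_r,Y_o),\ \ I(X_s;\Omega,Y_o|X_r)\}
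\]
is achievable.
\end{fact}

We use the usual extension of Fact~\ref{F1} to Gaussian inputs and fading \cite{EGK,KGG}. For $\CN(0,I)$ inputs, the source and the relay use finite codebooks whose words have empirical second moment matrix $\preceq I$. The relay's input is a function of its past outputs.

\begin{fact}[wiretap coding, \cite{Wy,CK,BL}]\label{F2}
Suppose that a channel with a finite input alphabet is memoryless given a stationary ergodic state sequence, which is independent of the input and known to both receivers. Let the input $W$ be uniform, with mean cost below the budget. Then every pair with $0\leq R_e\leq R\leq I(W;Y|S)$ and $R_e\leq[I(W;Y|S)-I(W;Z|S)]^+$ is achievable.
\end{fact}

Fact~\ref{F2} is Wyner's random binning, with part of the decoded randomization index used as message. The concentration of information densities needed in \cite{BL} follows from the ergodic theorem.

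Fix a policy. We may assume $\min\{a,c\}>\gamma$, since otherwise there is nothing to prove. By continuity and the closedness of $\mathcal R_d$, we may also assume $\E\tr K_0<P$.

In Subsections B--D we work in a memoryless model. The pairs $\Theta_t=(\tilde S_t,S_t)$ are independent copies of $(\tilde S,S)$, and at time $t$ the transmitter knows $\tilde S_t$ and $\Theta^{t-1}$. We may take $Q$ constant. Indeed, if $Q$ takes $r$ values, group $r$ slots into one letter with block diagonal matrices. This multiplies the dimensions, the power and $a,c,\ell,\gamma$ by $r$.

\subsection*{B. The simulated relay}

Given $X_s,X_r\in\C^m$, the transmitter sends
\[
X=2^{-1/2}\big[(K_0-K_1)^{1/2}X_r+(K_1-K_2)^{1/2}X_s+K_2^{1/2}N_0\big].
\]
When it learns $S$, it computes $Z'=\bG X+N_2'$. Here $N_0$ and $N_2'$ are fresh private $\CN(0,I)$ vectors. This defines a memoryless relay channel with $Y_r=(Z',\Theta)$ and $Y_o=(Y,\Theta)$. The transmitter can play both the source and the relay.

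Take $X_s,X_r$ independent $\CN(0,I)$. Halving $K$ reduces $\psi(L,K)$ by at most the number of rows of $L$. Hence
\[
I(X_s,X_r;Y|\Theta)\geq a-n_1,\qquad I(X_s;Y,Z'|X_r,\Theta)\geq c-n_1-n_2.
\]
Let $\Sigma=\Cov(Z'|X_s,X_r,Y,\Theta)$ and $\Sigma'=\Cov(Z'|X_r,Y,\Theta)$. Both are functions of $\Theta$, and both dominate $I$. Following the idea of quantizing at the noise level \cite{ADT}, let $\Omega$ be $Z'$ plus $\CN(0,\Sigma)$ noise that is independent of everything else given $\Theta$. Then $I(Z';\Omega|X_s,X_r,Y,\Theta)=n_2$, and
\[
I(X_s;\Omega|X_r,Y,\Theta)=\E\log\frac{\det(\Sigma'+\Sigma)}{\det(2\Sigma)}\geq I(X_s;Z'|X_r,Y,\Theta)-n_2.
\]
By Fact~\ref{F1}, there are reliable relay codes of length $n$ for a uniform message $M$ of any positive rate
\begin{equation}\label{R0}
R_0<\min\{a,c\}-n_1-2n_2.
\end{equation}
The inputs $(X_{s,t},X_{r,t})$ are independent of $\Theta_t$. The inequality $\|u+v\|^2\leq2\|u\|^2+2\|v\|^2$ therefore shows that the average power is at most $\E\tr K_0$.

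\subsection*{C. Equivocation of the message and the key source}

Let $D_t$ be $\bH(S_t)X_t$ with every real and imaginary part rounded to the nearest integer. The transmitter learns $D_t$ when it learns $S_t$. Put $\bar Z=(Z,Z')$ and
\[
\mathsf B=(Y^n,\Theta^n),\qquad \mathsf E=(\bar Z^n,\Theta^n).
\]
Thus $\mathsf B$ is the receiver's view, and $\mathsf E$ contains the eavesdropper's view.

Each real coordinate of $D_t$ differs from the rounded coordinate of $Y_t$ by an integer with second moment at most $(1+2^{-1/2})^2$. An integer variable with second moment $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$, which here is below $2.85$. With Fano's inequality, for large $n$,
\begin{equation}\label{bob}
H(M,D^n|\mathsf B)\leq6nn_1.
\end{equation}

Let $\bar\bG$ be two stacked copies of $\bG$, and let $\bar\bF$ stack $\bH$ and $\bar\bG$. Then
\[
\psi(\bar\bG,K/2)=\psi(\bG,K),\qquad \psi(\bar\bF,K/2)\geq\psi(\bF,K)-n_1.
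\]
The relay input $X_{r,t}$ is a function of $(\bar Z^{t-1},\Theta^{t-1})$, so its contribution can be subtracted from $\bar Z_t$ in the chain rule. The maximum entropy bound and the concavity of $\log\det$ give
\[
h(\bar Z^n|\Theta^n)\leq n\E\psi(\bG,K_1)+2nn_2\log\pi e.
\]
Given $M$, the states and the past outputs, only the fresh Gaussian noises are unknown. Hence
\[
h(Y^n,\bar Z^n|M,\Theta^n)=n\E\psi(\bar\bF,K_2/2)+n(n_1+2n_2)\log\pi e.
\]
The rounding error has squared modulus at most $1/2$ in each coordinate and is independent of the current noise. So $h(Y^n|D^n)\leq nn_1\log(3\pi e/2)$.

Since $H(D^n|M,\mathsf E)\geq I(D^n;Y^n|M,\mathsf E)$, these three estimates yield
\[
H(D^n|M,\mathsf E)-I(M;\mathsf E)\geq h(Y^n,\bar Z^n|M,\Theta^n)-h(\bar Z^n|\Theta^n)-h(Y^n|D^n)\geq-n(\ell+2n_1).
\]
Therefore
\begin{equation}\label{eve}
H(M,D^n|\mathsf E)\geq n(R_0-\ell-2n_1).
\end{equation}

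\subsection*{D. Using the key}

A \emph{round} consists of $k$ independent runs of the relay code. Denote the variables of round $b$ by $(\mathbf M_b,\mathbf D_b,\mathbf B_b,\mathbf E_b)$, and regard its message set as a cyclic group of size $2^{knR_0}$. Let $f$ map the countable range of $\mathbf D_b$ into this group.

Choose $\mathbf M_0$ uniformly at random. For independent uniform messages $W_1,\dots,W_q$, send
\[
\mathbf M_b=W_b+f(\mathbf D_{b-1}),\qquad 1\leq b\leq q.
\]
Each $\mathbf M_b$ is uniform and independent of the earlier rounds. The rounds are therefore independent and identically distributed, whatever $f$ is.

The messages $W^{b-1}$ are functions of $\mathbf M_0,\dots,\mathbf M_{b-1}$ and $\mathbf D_0,\dots,\mathbf D_{b-2}$. Hence
\begin{equation}\label{chain}
H(W_b|W^{b-1},\mathbf E_0^q)\geq H\big(\mathbf M_b-f(\mathbf D_{b-1})\,\big|\,\mathbf M_{b-1},\mathbf E_{b-1},\mathbf E_b\big).
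\end{equation}
Under the conditioning on the right, $\mathbf M_b$ and $\mathbf D_{b-1}$ are independent. By the weak law of large numbers, the following holds outside a set of conditions of probability $o(1)$ as $k\to\infty$. After discarding mass $o(1)$ and renormalizing, their conditional laws have atoms of size at most $2^{-kH(M|\mathsf E)+o(k)}$ and $2^{-kH(D^n|M,\mathsf E)+o(k)}$, respectively.

Choose the values of $f$ independently and uniformly. For these truncated laws, the collision probability of $\mathbf M_b-f(\mathbf D_{b-1})$, averaged over $f$, is at most
\[
2^{-kH(M,D^n|\mathsf E)+o(k)}+2^{-knR_0}.
\]
The two terms correspond to equal and unequal values of $\mathbf D_{b-1}$. Entropy is at least the negative logarithm of the collision probability. By concavity of entropy, restoring the discarded mass costs at most a factor $1-o(1)$. Jensen's inequality and \eqref{eve} now give an $f$ for which the right side of \eqref{chain} is at least $kn(R_0-[\ell+2n_1]^+)-o(k)$.

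Let $W=W^q$, and let $n'=(q+1)kn$ be the total length. The message $W$ is a function of the $\mathbf M_b$ and $\mathbf D_b$. Using \eqref{bob} and \eqref{chain}, for any $\epsilon>0$ and large $k,q$ we obtain
\begin{equation}\label{info}
\frac1{n'}I(W;Y^{n'}|\Theta^{n'})\geq R_0-6n_1-\epsilon,\qquad \frac1{n'}I(W;Z^{n'}|\Theta^{n'})\leq[\ell]^++2n_1+\epsilon.
\end{equation}

\subsection*{E. Return to the Markov channel}

Fix this scheme and interleave $g>d$ independent copies of it. A frame has $d+gn'$ slots, and copy $j\in\{1,\dots,g\}$ uses slots $d+j+g(t-1)$ for $1\leq t\leq n'$. In each slot $i$, the transmitter knows $S_{i-d}$ and all earlier state pairs of the active copy, as the scheme requires.

By the Markov property, the law of the state pairs of one copy is within $n'\beta(g-d)$ of the product law in total variation. Given all states, the copies are independent. The two informations in \eqref{info} and the energy of a copy are expectations of bounded functions of its own state pairs. They therefore converge to their memoryless values as $g\to\infty$.

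Successive frames form a channel of the kind in Fact~\ref{F2}, since a mixing chain remains ergodic when grouped into frames. Let $\epsilon\to0$, and let $R_0$ approach the bound in \eqref{R0}. We find that every pair with $0\leq R_e\leq R$ and
\[
R\leq\min\{a,c\}-7n_1-2n_2,\qquad R_e\leq\big[\min\{a,c\}-[\ell]^+-9n_1-2n_2\big]^+
\]
is achievable. This proves Theorem~\ref{T1}.

\section{An Extremal Inequality with Nested Auxiliaries}\label{appB}

For a random matrix $L$ independent of $(U,X)$, write $I_L(X|U)=I(X;LX+N|U,L)$, where $N$ is an independent $\CN(0,I)$ vector.

\begin{lemma}\label{L1}
Let $A$ be positive definite and $T=A^{1/2}$. Let $L_1,L_2$ be random matrices with $L_j^*L_j\preceq A$, independent of $(U_1,U_2,X)$. Suppose that $U_1$ is a function of $U_2$ and that $\E XX^*\preceq K$. For $\mu_1,\mu_2\in\mathbb R$ and $\nu_1,\nu_2\geq0$,
\begin{equation}\label{ext}
\sum_{j=1}^2\big[\mu_jI_T(X|U_j)-\nu_jI_{L_j}(X|U_j)\big]\leq\max_{0\preceq K_2\preceq K_1\preceq K}\ \sum_{j=1}^2\big[\mu_j\psi(T,K_j)-\nu_j\E\psi(L_j,K_j)\big].
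\end{equation}
\end{lemma}

With one auxiliary variable, this is a known inequality of Brascamp--Lieb type; see \cite{LCCV}. Applying that inequality twice would lose the ordering $K_2\preceq K_1$, which our code needs. We use the doubling method of Lieb \cite{Lieb}, in the form developed by Geng and Nair \cite{GeN}.

\begin{IEEEproof}
Denote the left side of \eqref{ext} by $\Phi(X;U_1,U_2)$.

\emph{Step 1: continuity.} Let $X^{(r)}$ be the radial projection of $X$ onto the ball of radius $r$, and let $p=\Pr\{\|X\|>r\}\leq r^{-2}\tr K$. Condition on the indicator of $\{\|X\|>r\}$, and use the Gaussian bound on that event. For $L^*L\preceq A$ and any $U$, this gives
\begin{equation}\label{clip}
|I_L(X|U)-I_L(X^{(r)}|U)|\leq h_2(p)+pm\log\Big(1+\frac{\|A\|\tr K}{p}\Big),
\end{equation}
where $h_2$ is the binary entropy function. The right side tends to zero as $r\to\infty$, uniformly over all admissible variables.

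The quantity $I_L(X^{(r)})$ is a bounded, weakly continuous function of the law of $X$. Indeed, under weak convergence the output densities converge pointwise and have a common Gaussian envelope, so their entropies converge.

\emph{Step 2: a maximizer exists.} Let $\xi$ be the conditional law of $X$ given $U_2$, and let $\eta$ be the conditional law of $\xi$ given $U_1$. The conditional law of $X$ given $U_1$ is the barycenter of $\eta$. Hence $\Phi$ depends only on the law of $\eta$. Every law of $\eta$ arises in this way, by taking $U_1=\eta$ and $U_2=(\eta,\xi)$.

The laws satisfying $\E XX^*\preceq K$ form a tight set, by Markov's inequality at each of the three levels. This set is closed, by lower semicontinuity of second moments, and so it is compact. By Step 1, $\Phi$ is a uniform limit of continuous functions on it. Thus $\Phi$ attains a maximum $v$.

Multiply a maximizer $X$ by an independent uniform phase, and include the phase in $U_1$ and $U_2$. This changes neither $\Phi$ nor $\E XX^*$. Now $X$ has mean zero, and each $X-\E[X|U_j]$ is circularly symmetric.

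\emph{Step 3: doubling.} Take independent copies $(X',U_1',U_2')$ and $(X'',U_1'',U_2'')$ of this maximizer. Put
\[
X_\pm=(X'\pm X'')/\sqrt2,\qquad \bar U_j=(U_j',U_j''),\qquad O=TX_++N.
\]
Both $X_+$ and $X_-$ satisfy the second moment constraint. Apply the same matrix $L$ to both copies. Rotation invariance of the noise and the chain rule give
\begin{align*}
2I_L(X|U_j)&=I(X_+,X_-;LX_++N_+,LX_-+N_-|\bar U_j,L)\\
&=I_L(X_+|\bar U_j)+I(X_-;LX_-+N_-|\bar U_j,L,LX_++N_+)\\
&\geq I_L(X_+|\bar U_j)+I_L(X_-|\bar U_j,O).
\end{align*}
For the last step, note that $L^*L\preceq A$ allows $LX_++N_+$ to be produced from $O$ by a linear map and independent noise. Conditioning on $O$ instead therefore cannot increase the entropy of $LX_-+N_-$. Equality holds when $L=T$.

Since $\nu_j\geq0$, it follows that
\[
2v\leq\Phi(X_+;\bar U_1,\bar U_2)+\Phi\big(X_-;(\bar U_1,O),(\bar U_2,O)\big).
\]
The same variable $O$ has been added to both auxiliaries, so they remain nested. The second term is therefore at most $v$, and $(X_+,\bar U_1,\bar U_2)$ is again a maximizer.

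\emph{Step 4: the limit.} By iteration, the normalized sum of $n=2^k$ independent copies of $X$ is a maximizer, with all $n$ copies of $U_j$ as its $j$th auxiliary. Condition on these copies of $U_j$ and subtract the conditional mean, which does not change the informations.

By the strong law of large numbers, almost surely the conditional covariance tends to $K_j=\E\Cov(X|U_j)$, the conditional pseudo-covariance tends to zero, and Lindeberg's condition holds. The conditional law therefore converges weakly to $\CN(0,K_j)$ almost surely. By \eqref{clip} and bounded convergence, the informations converge to their Gaussian values. The law of total covariance gives $K_2\preceq K_1\preceq K$. Thus $v$ is at most the right side of \eqref{ext}.
\end{IEEEproof}

\section{Proof of Theorem \ref{T2}}\label{appC}

Since $\mathcal R_d\subseteq\mathcal R_1$, we take $d=1$. For a matrix $L=L(\tilde S,S)$, abbreviate
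\[
I_L(U)=I(X;LX+N|U,\tilde S,S),
\]
and write $I_L(\emptyset)$ when there is no auxiliary variable.

\subsection*{A. A single-letter bound}

The next lemma needs no rank condition. It is a single-letter form of the entropy comparisons in \cite{YKPS} and of the key balance in \cite{CPFD}.

\begin{lemma}\label{L2}
Let $(R,R_e)\in\mathcal R_1$ and $\epsilon>0$. There are variables $(U,V,X)$, independent of $S$ given $\tilde S$, with $U$ a function of $V$ and $\E\|X\|^2\leq P$, such that
\[
R\leq\min\{a',c'\}+\epsilon,\qquad R_e\leq\min\{a',c'\}-[\ell']^++\epsilon,
\]
where
\[
a'=I_{\bH}(\emptyset)-I_{\bH}(V),\qquad c'=I_{\bF}(U)-I_{\bF}(V),\qquad \ell'=I_{\bG}(U)-I_{\bF}(V).
\]
\end{lemma}

\begin{IEEEproof}
Let $\mathbf S=S_0^N$. Including $S_0$ changes no conditional law of the code given $S_1^N$. Put
\[
U_i=(Z^{i-1},S_0^{i-1}),\qquad V_i=(W,Y^{i-1},U_i).
\]
Given $S_{i-1}$, the state $S_i$ is independent of $(V_i,X_i)$. Given $S_i$, the later states are independent of $(V_i,X_i,Y_i,Z_i)$, so they can be dropped from the $i$th term of a chain rule. Hence
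\begin{align*}
I(W;Y^N|\mathbf S)&\leq\sum_iI(V_i;Y_i|S_{i-1},S_i),\\
I(W;Y^N,Z^N|\mathbf S)&\leq\sum_iI(V_i;Y_i,Z_i|U_i,S_i).
\end{align*}
The noises are independent of $(W,X^N,\mathbf S)$, so
\begin{align*}
I(W;Z^N|\mathbf S)&=I(X^N;Z^N|\mathbf S)-I(X^N;Z^N|W,\mathbf S)\\
&\geq I(X^N;Z^N|\mathbf S)-I(X^N;Y^N,Z^N|W,\mathbf S)\\
&=\sum_i\big[I(X_i;Z_i|U_i,S_i)-I(X_i;Y_i,Z_i|V_i,S_i)\big].
\end{align*}
Let $\tau$ be an independent uniform time index. Set $U=(\tau,U_\tau)$, $V=(\tau,V_\tau)$, $X=X_\tau$ and $(\tilde S,S)=(S_{\tau-1},S_\tau)$. The first sum is at most $Na'$, and the other two equal $Nc'$ and $N\ell'$. Fano's inequality bounds $R$. The bound on $R_e$ follows from $H(W|Z^N,\mathbf S)=H(W)-I(W;Z^N|\mathbf S)$ and the nonnegativity of mutual information.
\end{IEEEproof}

\subsection*{B. Replacing the joint observation}

If $L'$ has full column rank, least squares estimation from $L'X+N'$ gives $X$ plus noise of covariance $(L'^*L')^{-1}$. For any input and any auxiliary $U$, it follows that
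\begin{equation}\label{cmp}
I_L(U)-I_{L'}(U)\leq I(X;LX+N|L'X+N',U,\tilde S,S)\leq\E\psi\big(L,(L'^*L')^{-1}\big).
\end{equation}
Fix $A=A(\tilde S)$, and put $T=A^{1/2}$,
\[
\delta_+=\E\log\det(I+A^{-1}J),\qquad \delta_-=\E\log\det(I+J^{-1}A),\qquad \delta=\delta_++\delta_-.
\]
We choose $A$ so that $\delta<\infty$. Applying \eqref{cmp} in both directions gives
\begin{equation}\label{FT}
-\delta_-\leq I_{\bF}(U)-I_T(U)\leq\delta_+.
\end{equation}
Conditionally Gaussian inputs show that the same bounds hold for $\E[\psi(\bF,K)-\psi(T,K)]$.

Define $\bH'=(I+\bH A^{-1}\bH^*)^{-1/2}\bH$, and define $\bG'$ in the same way. Then $\bH'^*\bH'\preceq A$ and $\bH'^*\bH'\preceq\bH^*\bH$. Moreover $\psi(\bH',K)=\psi(\bH,K+A^{-1})-\psi(\bH,A^{-1})$. Hence
\begin{equation}\label{trunc}
I_{\bH}(V)\geq I_{\bH'}(V),\qquad \E\psi(\bH',K)\geq\E\psi(\bH,K)-\delta_+,
\end{equation}
and likewise for $\bG$.

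\subsection*{C. Passing to a Gaussian policy}

Take $(U,V,X)$ from Lemma~\ref{L2}, and put $K_0=\E[XX^*|\tilde S]$. Then $I_{\bH}(\emptyset)\leq\E\psi(\bH,K_0)$. Let $\mathcal K\subset\mathbb R^4$ be the closed convex hull of the vectors
\[
\big(\E\psi(T,K_1),\ \E\psi(T,K_2),\ \E\psi(\bG',K_1),\ \E\psi(\bH',K_2)\big),
\]
taken over measurable functions $0\preceq K_2\preceq K_1\preceq K_0$ of $\tilde S$. This set is compact. We claim that
\begin{equation}\label{mem}
\big(I_T(U),\ I_T(V),\ I_{\bG'}(U),\ I_{\bH'}(V)\big)\in\mathcal K+\big(\{0\}^2\times[0,\infty)^2\big).
\end{equation}

If not, some linear functional with coefficients $(\mu_1,\mu_2,-\nu_1,-\nu_2)$, where $\nu_j\geq0$, is larger at this point than its maximum over $\mathcal K$. Apply Lemma~\ref{L1} conditionally on each value of $\tilde S$, with $L_1=\bG'$ and $L_2=\bH'$. Near-maximizers in \eqref{ext} can be chosen measurably: write $K_j=K_0^{1/2}\Delta_jK_0^{1/2}$, and select from a countable dense set of pairs $0\preceq\Delta_2\preceq\Delta_1\preceq I$. Averaging over $\tilde S$ gives a contradiction, which proves \eqref{mem}.

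Every point of $\mathcal K$ is a limit of values of policies. To see this, approximate the mixture weights by rationals, and set all three matrices to zero where $\tr K_0$ is large. Dominated convergence applies, also to $\E\psi(\bH,K_0)$. By \eqref{FT}--\eqref{mem}, there is therefore a policy for which, up to an arbitrarily small error,
\begin{align*}
I_{\bG}(U)&\geq\E\psi(\bG,K_1)-\delta,& |I_{\bF}(U)-\E\psi(\bF,K_1)|&\leq\delta,\\
I_{\bH}(V)&\geq\E\psi(\bH,K_2)-\delta,& |I_{\bF}(V)-\E\psi(\bF,K_2)|&\leq\delta.
\end{align*}
Up to the same kind of error, it follows that
\[
a'\leq a+\delta,\qquad c'\leq c+2\delta,\qquad a'-\ell'\leq a-\ell+3\delta,\qquad c'-\ell'\leq c-\ell+2\delta.
\]
Insert these bounds into Lemma~\ref{L2}. Let the errors tend to zero and let $\delta$ tend to $\Gamma$. Since $\mathcal G_1$ is closed, Theorem~\ref{T2} follows.

\section{Proof of Theorem \ref{T3}}\label{appD}

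Here $\Gamma$ is finite, so by \eqref{gap} it suffices to find the growth rate of $C_1^G$.

\subsection*{A. Direct part}

Choose $\cV_2\subseteq\cV_1$ as functions of $(Q,\tilde S)$. Let $K_0=(P/m)I$, and let $K_j$ be $P/m$ times the orthogonal projection onto $\cV_j$. For each fixed $L$,
\[
\psi(L,K_j)=\dim(L\cV_j)\log P+O(1).
\]
By \eqref{dual}, this policy has growth rate $\min_{x,y}\E\Lambda_{x,y}(\tilde S,\cV_1,\cV_2)$. The expectation is affine in $(x,y)$. It is also affine in the conditional probabilities of the finitely many dimension patterns. The minimax theorem shows that its supremum over policies equals the right side of \eqref{sdof}.

\subsection*{B. Converse part}

Fix $x,y$ and $\tilde s$, and let $\Lambda^\star(\tilde s)\geq0$ be the inner maximum in \eqref{sdof}. Let $g(r)$ be the largest value of $xa+(1-x)c-y\ell$, conditioned on $\tilde S=\tilde s$, over fixed matrices $0\preceq K_2\preceq K_1\preceq K_0\preceq rI$. We claim that
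\begin{equation}\label{trop}
\limsup_{r\to\infty}\frac{g(r)}{\log r}\leq\Lambda^\star(\tilde s).
\end{equation}

Take maximizers along a sequence that attains the limit superior. Pass to a subsequence along which orthonormal eigenbases of $K_1$ and $K_2$ converge, as do the exponents $\log(1+\lambda)/\log r$ of their eigenvalues. For $0<t<1$, let $\cV_j(t)$ be spanned by the limiting eigenvectors of $K_j$ whose exponents exceed $t$.

Let $u$ be an eigenvector of $K_2$ with exponent above $t$, and let $w$ be an eigenvector of $K_1$ with exponent at most $t$. Their eigenvalues satisfy $\lambda_u|u^*w|^2\leq w^*K_2w\leq\lambda_w$, so $u^*w\to0$. Therefore $\cV_2(t)\subseteq\cV_1(t)$.

Now fix $L$. Scan the limiting eigenvectors of $K_j$ with positive exponent, in decreasing order of exponent. Keep a vector if its image under $L$ is independent of the images already kept. The Gram matrix of the kept images has a nonsingular limit. Hence $\psi(L,K_j)\geq\sum\log\lambda-O(1)$, where the sum runs over the kept vectors. This means that
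\[
\liminf\frac{\psi(L,K_j)}{\log r}\geq\int_0^1\dim(L\cV_j(t))\,dt.
\]
We use this for $\psi(\bH,K_2)$ and $\psi(\bG,K_1)$, whose coefficients are nonpositive.

Since $\bF$ is injective, $\psi(\bF,K_j)=\log\det(I+K_j)+O(1)$, and so $\psi(\bF,K_j)/\log r\to\int_0^1\dim\cV_j(t)\,dt$. Also $\psi(\bH,K_0)\leq(\rank\bH)\log r+O(1)$. The left side of \eqref{trop} is therefore at most $\int_0^1\Lambda_{x,y}(\tilde s,\cV_1(t),\cV_2(t))\,dt$, which proves the claim.

By \eqref{trop}, for each $\epsilon>0$ we have $g(r)\leq(\Lambda^\star(\tilde s)+\epsilon)\log(1+r)+O(1)$ for all $r\geq0$. Apply this with $r=\tr K_0(Q,\tilde s)$, whose mean over $Q$ is at most $P/\pi(\tilde s)$. Jensen's inequality and \eqref{dual} give
\[
C_1^G\leq\sum_{\tilde s}\pi(\tilde s)(\Lambda^\star(\tilde s)+\epsilon)\log P+O(1).
\]
Letting $\epsilon\to0$ and minimizing over $x,y$ completes the proof.

\section{Proof of Theorem \ref{T6}}\label{appE}

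Let $h_1,h_2,h_3$ be the rows of $B$, and let $g_1,g_2,g_3$ be the rows of $I$. For almost every $B$, all entries of $B$ are nonzero and any three of these six rows are independent. We assume this. Constants below may depend on $B$.

\subsection*{A. Converse part}

By \eqref{cmp} and the subadditivity of entropy,
\[
I_{\bF}(U)\leq I_I(U)+O(1)\leq3I_{\bG}(U)+O(1),\qquad I_{\bF}(V)\leq I_B(V)+O(1)\leq3I_{\bH}(V)+O(1).
\]
Use Lemma~\ref{L2} and \eqref{dual} with $(x,y)=(6/7,3/7)$. Up to $\epsilon$, this gives
\begin{equation}\label{67}
C_d\leq\tfrac67I_{\bH}(\emptyset)-\tfrac17\big[3I_{\bG}(U)-I_{\bF}(U)\big]-\tfrac27\big[3I_{\bH}(V)-I_{\bF}(V)\big]\leq\tfrac67\log P+O(1).
\end{equation}

\subsection*{B. Direct part}

The code uses no feedback. We describe the real part of the input; the imaginary part is an independent copy. Write $B=(B_{jk})$ and $B^{-1}=(B^{kl})$. Take six message symbols $w_{kl}$, for $k\in\{1,2\}$ and $l\in\{1,2,3\}$, and three noise symbols $z_l$. All are independent and uniform on $\{1,\dots,q\}$. Put $w_{3l}=0$, and send
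\[
\eta\sum_lB^{kl}(z_l+w_{kl})
\]
from antenna $k$. The power constraint allows $\eta$ of order $\sqrt P/q$.

In state $(j,k)$, the eavesdropper's signal is a function of the three sums $z_l+w_{kl}$. Each sum reveals at most one bit about the message symbols. The receiver's noiseless signal is
\[
\eta\Big(z_j+\sum_{k\leq2}\sum_l\theta_{kl}w_{kl}\Big),\qquad \theta_{kl}=B_{jk}B^{kl}.
\]

Fix the row $h_j$. The map $B\mapsto\theta=\operatorname{diag}(h_j)B^{-1}$ is a diffeomorphism from the invertible matrices with that $j$th row onto the invertible matrices whose $j$th column sums to one and whose other columns sum to zero. The six entries $\theta_{kl}$ with $k\leq2$ are free coordinates on the latter set.

By the Borel--Cantelli lemma, for almost every point of $\mathbb R^6$ the following holds for every $\epsilon>0$. Each nontrivial integer combination of $1$ and the six coordinates, with coefficients of size at most $q$, has modulus at least a constant times $q^{-6-\epsilon}$. By Fubini's theorem, this holds for all three values of $j$, for almost every $B$.

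Take $q=\lfloor P^{1/(14+4\epsilon)}\rfloor$. The receiver's minimum distance is at least of order $\sqrt P\,q^{-7-\epsilon}$, which tends to infinity. Let $W$ consist of the twelve message symbols in the real and imaginary parts. Then $I(W;Y|S)\geq(12-o(1))\log q$ and $I(W;Z|S)\leq6$. Applying Fact~\ref{F2} and letting $\epsilon\to0$ gives $6/7$ degrees of freedom.

\subsection*{C. The Gaussian formula}

Fix $K_2\preceq K_1$. Let $e_k=\psi(g_k,K_1)$ and $b_j=\psi(h_j,K_2)$, relabeled so that $e_1\leq e_2\leq e_3$ and $b_1\leq b_2\leq b_3$. Write $\bar e$ and $\bar b$ for their averages. All inequalities below hold up to $O(1)$, in every state.

Since $\bF$ has two rows, $\psi(\bF,K)$ is at most the sum of $\log(1+\lambda)$ over the two largest eigenvalues of $K$. Using $K\preceq3\operatorname{diag}(K)$ in each of the two bases, we get
\[
\psi(\bF,K_1)\leq e_2+e_3,\qquad \psi(\bF,K_2)\leq b_2+b_3.
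\]
The Courant--Fischer theorem, applied to the plane spanned by $h_1^*$ and $g_1^*$, also gives
\[
\psi(\bF,K_2)\leq b_3+\max\{b_1,e_1\}.
\]
Finally, $b_3\leq\max\{b_2,e_1\}$, because $h_3$ is a combination of $h_1,h_2,g_1$.

Put $s_1=3\bar e-\psi(\bF,K_1)$ and $s_2=3\bar b-\psi(\bF,K_2)$. Then $s_1\geq e_1\geq0$, $s_2\geq0$, and $s_2\geq b_1+b_2-\max\{b_1,e_1\}$. Hence
\[
s_1+s_2\geq\max\{e_1,b_2\}\geq b_3\geq\bar b.
\]
For any policy, use \eqref{dual} with $(x,y)=(6/7,3/7)$, as in \eqref{67}, and then with $(x,y)=(2/3,1)$. Its secret rate is at most each of
\[
\tfrac67\log P-\tfrac17\E\bar b\qquad\text{and}\qquad\tfrac23\log P+\tfrac43\E\bar b.
\]
Averaging these with weights $28/31$ and $3/31$ gives $C_d^G\leq\frac{26}{31}\log P+O(1)$. This proves Theorem~\ref{T6}.

\begin{thebibliography}{99}

\bibitem{wang} H. S. Wang and N. Moayeri, ``Finite-state Markov channel---a useful model for radio communication channels,'' \emph{IEEE Trans. Veh. Technol.}, vol. 44, no. 1, 1995.

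\bibitem{vis} H. Viswanathan, ``Capacity of Markov channels with receiver CSI and delayed feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, no. 2, 1999.

\bibitem{MAT} M. A. Maddah-Ali and D. Tse, ``Completely stale transmitter channel state information is still very useful,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 7, 2012.

\bibitem{SW} O. Shayevitz and M. Wigger, ``On the capacity of the discrete memoryless broadcast channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 3, 2013.

\bibitem{YKGY} S. Yang, M. Kobayashi, D. Gesbert and X. Yi, ``Degrees of freedom of time correlated MISO broadcast channel with delayed CSIT,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 1, 2013.

\bibitem{GJ} T. Gou and S. A. Jafar, ``Optimal use of current and outdated channel state information: Degrees of freedom of the MISO BC with mixed CSIT,'' \emph{IEEE Commun. Lett.}, vol. 16, no. 7, 2012.

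\bibitem{VMA} A. Vahid, M. A. Maddah-Ali and A. S. Avestimehr, ``Approximate capacity region of the MISO broadcast channels with delayed CSIT,'' \emph{IEEE Trans. Commun.}, vol. 64, no. 7, 2016.

\bibitem{Wy} A. D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol. 54, no. 8, 1975.

\bibitem{CK} I. Csisz\'ar and J. K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, no. 3, 1978.

\bibitem{KW} A. Khisti and G. W. Wornell, ``Secure transmission with multiple antennas---Part II: The MIMOME wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 11, 2010.

\bibitem{OH} F. Oggier and B. Hassibi, ``The secrecy capacity of the MIMO wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 8, 2011.

\bibitem{AC} R. Ahlswede and N. Cai, ``Transmission, identification and common randomness capacities for wire-tap channels with secure feedback from the decoder,'' in \emph{General Theory of Information Transfer and Combinatorics}, LNCS 4123, Springer, 2006.

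\bibitem{BPS} G. Bassi, P. Piantanida and S. Shamai, ``The wiretap channel with generalized feedback: Secure communication and key generation,'' arXiv:1507.07091.

\bibitem{DML} B. Dai, Z. Ma and Y. Luo, ``Finite state Markov wiretap channel with delayed feedback,'' arXiv:1606.06418, 2016.

\bibitem{CPFD} L. Czap, V. M. Prabhakaran, C. Fragouli and S. Diggavi, ``Secret communication over broadcast erasure channels with state-feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, no. 9, 2015.

\bibitem{YKPS} S. Yang, M. Kobayashi, P. Piantanida and S. Shamai, ``Secrecy degrees of freedom of MIMO broadcast channels with delayed CSIT,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 9, 2013.

\bibitem{LA} S. Lashgari and A. S. Avestimehr, ``Blind MIMOME wiretap channel with delayed CSIT,'' arXiv:1405.0521.

\bibitem{MTU} P. Mukherjee, R. Tandon and S. Ulukus, ``Secure degrees of freedom region of the two-user MISO broadcast channel with alternating CSIT,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 6, 2017.

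\bibitem{GN} S. Goel and R. Negi, ``Guaranteeing secrecy using artificial noise,'' \emph{IEEE Trans. Wireless Commun.}, vol. 7, no. 6, 2008.

\bibitem{MGMK} A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali and A. K. Khandani, ``Real interference alignment: Exploiting the potential of single antenna systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 8, 2014.

\bibitem{Kh} A. Khisti, ``Interference alignment for the multi-antenna compound wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 5, 2011.

\bibitem{CEG} T. M. Cover and A. El Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, no. 5, 1979.

\bibitem{EGK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.

\bibitem{KGG} G. Kramer, M. Gastpar and P. Gupta, ``Cooperative strategies and capacity theorems for relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 9, 2005.

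\bibitem{BL} M. R. Bloch and J. N. Laneman, ``Strong secrecy from channel resolvability,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 12, 2013.

\bibitem{ADT} A. S. Avestimehr, S. N. Diggavi and D. N. C. Tse, ``Wireless network information flow: A deterministic approach,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 4, 2011.

\bibitem{LCCV} J. Liu, T. A. Courtade, P. Cuff and S. Verd\'u, ``A forward-reverse Brascamp--Lieb inequality: Entropic duality and Gaussian optimality,'' \emph{Entropy}, vol. 20, no. 6, 2018.

\bibitem{Lieb} E. H. Lieb, ``Gaussian kernels have only Gaussian maximizers,'' \emph{Invent. Math.}, vol. 102, 1990.

\bibitem{GeN} Y. Geng and C. Nair, ``The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 4, 2014.

\end{thebibliography}
\end{document}
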